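# Bid-Free Dynamic NEM: Deterministic Uniform Tariffs Have Minimax Lifetime Welfare Loss Θ(N log N) for Fixed Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic net energy metering maximizes the welfare of an energy community under operating envelopes, provided that members report their demand curves. We remove the reports and determine what this costs. In our model, $N$ members have fixed, unknown concave utilities and respond myopically to one common tariff. Grid rates are fixed, consumption and generation are bounded, and meters are exact. Generation and envelopes are observed and may vary arbitrarily. We construct convex tariffs whose total welfare loss and total operator deficit over an infinite horizon are $O(N\log N)$. Individual rationality, equal treatment, monotonicity and cost causation hold in every interval. If demand is $L$-Lipschitz in the price, the same policy achieves $O(N\sqrt{\log N\,\log\min\{N,L\}})$ without knowing $L$. For every $L\ge4$, including $L=\infty$, this order is optimal among deterministic policies that post a common tariff.

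## I. Introduction

An energy community pools its members' resources behind one meter, at which the distribution system operator (DSO) applies a net energy metering (NEM) tariff. The DSO also limits each member's imports and exports through operating envelopes (OEs). Alahmed, Cavraro, Bernstein and Tong [1] proved that a uniform price, OEs-aware Dynamic NEM (D-NEM), leads self-interested members to the maximum community welfare. It also satisfies their extension of the cost-causation principle of [2].

Computing this price requires every member's demand at the prices between the export and retail rates. The original D-NEM [3] and its extensions to community-level envelopes [4] and voltage constraints [5] use similar reports. The threshold rule of Jeon, Tong and Zhao [6] needs the deadlines and remaining demands of deferrable loads.

An operator can instead learn from meter readings. Crowley et al. [7] do so for an energy community and evaluate regret in simulations. The closest theoretical work is that of Jalota, Sun and Azizan [8], who learn clearing prices for unknown suppliers. Under time-varying demand they obtain regret $O(\sqrt T)$ over $T$ intervals for strongly convex costs. Without strong convexity, they show that posted prices cannot make all their regret measures sublinear. Horizon-free regret is known for single-unit bilateral trade with fixed or linear valuations [9], [10]. Here each member has an entire unknown demand curve, and the envelopes censor its readings.

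We show that, when utilities and grid rates are fixed and members are myopic, the welfare theorem of [1] survives without reports up to a loss that is summable over all time. The proposed mechanism, *Bid-Free D-NEM*,

- posts the same convex tariff to every member;
- satisfies four of the five cost-causation axioms in every interval;
- has lifetime welfare loss and lifetime deficit $O(N\log N)$ for arbitrary concave utilities, and $O(N\sqrt{\log N})$ when demand has a bounded Lipschitz constant;
- has the optimal order of worst-case loss among deterministic uniform tariff policies, even those that ignore the other axioms.

The remaining axiom, exact profit neutrality, cannot be kept: together with individual rationality it forces a loss linear in $T$. An equal rebate, announced in advance, makes the deviations from neutrality summable.

Several tools come from earlier work. Our demand forecast combines Littlestone's optimal prediction rule [11] with weighted majority [12] at many scales, as in contextual search [13]. Its weights come from tree coding [14]. The tariff's steps correspond to the pairwise penalty of convex clustering [15]. The lower bound adapts the multiscale perturbations of Kimber and Long [16] and Long [17]. The new ingredients are a rule for the step height whose total distortion near any one price is summable, and a lower bound against arbitrary common tariffs.

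Section II gives the model, Section III the mechanism, and Section IV the main results. Proofs are in the appendix.

## II. Energy Sharing Model and Benchmark

We write $[x]_a^b=\max\{a,\min\{x,b\}\}$ and $x^+=\max\{x,0\}$. The symbols $C$ and $c$, and the constants in $O(\cdot)$, are absolute.

### A. Community Structure and Resources

We repeat the model of [1] over intervals $t=1,2,\dots$ and usually omit the index $t$. Member $i$ chooses a device bundle $\mathbf d_i$ in a compact box and has a continuous concave utility $U_i$. The box and the utility are fixed over time and unknown to the operator. We do not assume additivity, differentiability or strict concavity.

The energy unit is chosen so that total consumption $\mathbf 1^\top\mathbf d_i$ and generation $b_i$ lie in $[0,1]$. Net consumption must satisfy
$$z_i=\mathbf 1^\top\mathbf d_i-b_i\in[\underline z_i,\overline z_i],\qquad \underline z_i\le0\le\overline z_i .$$
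As in [1], this constraint is feasible, and the operator sees $b_i,\underline z_i,\overline z_i$ before pricing. These data may change arbitrarily with $t$. A subscript $\mathcal N$ denotes a sum over members.

### B. Payments, Surpluses and Welfare

The NEM rates $\pi^+>\pi^->0$ are fixed, and the money unit is chosen so that $\pi^+-\pi^-=1$. We measure all prices from $\pi^-$. A *tariff* $P$ thus stands for the bill $\pi^-z+P(z)$, and the NEM tariff is $z^+$. Accordingly, let
$$u_i(y)=\max\{U_i(\mathbf d):\mathbf 1^\top\mathbf d=y\}-\pi^-y,$$
which is continuous and concave on an interval $Y_i\subseteq[0,1]$. This convention shifts surpluses by constants and affects none of the comparisons below.

A *uniform policy* posts one tariff $P$ to all members in each interval. It may use current and past generation and envelopes, and past readings $z_i$. Each member maximizes its current surplus $S_i=u_i(b_i+z_i)-P(z_i)$. The operator's profit and the welfare are
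$$\Pi(\mathbf z)=\sum_iP(z_i)-z_{\mathcal N}^+,\qquad W=\sum_iu_i(b_i+z_i)-z_{\mathcal N}^+=\sum_iS_i+\Pi .$$

**Definition 1 (Lifetime welfare loss).** Let $W_t^\dagger$ be the maximum welfare in interval $t$ under centralized operation with known utilities. Put $\mathcal L_T=\sum_{t\le T}(W_t^\dagger-W_t)$. The lifetime loss is $\mathcal L_\infty$.

Let $D_i(s)$ be the largest maximizer of $u_i(y)-sy$. This demand curve is non-increasing. Let $L\in[1,\infty]$ be a common Lipschitz constant of the $D_i$ on $[0,1]$. The value $L=\infty$ is always allowed, and strongly concave utilities have finite $L$. Define
$$H=\sqrt{\ln(2N)\,\ln(2\min\{N,L\})}\le\ln(2N).$$

### C. Benchmark and Cost-Causation Principle

A member's benchmark is its maximum surplus under the NEM tariff, with the same resources and envelopes. The axioms of [1] are:

1. *Individual rationality:* every surplus is at least its benchmark.
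2. *Profit neutrality:* $\Pi=0$.
3. *Equal treatment:* equal readings receive equal bills.
4. *Monotonicity:* among readings of one sign, the magnitude of the bill is non-decreasing in $|z|$.
5. *Cost causation:* importers pay and exporters are paid.

## III. Bid-Free Dynamic NEM

### A. The Mechanism

**Bands.** For each member the operator keeps a *band*, which is a pair of non-increasing functions $\underline D_i\le\overline D_i$ from $[-1,2]$ to $[0,1]$. Initially $\underline D_i=0$ and $\overline D_i=1$. After a reading $z_i$ under a tariff with derivative $\Gamma$, it makes two updates:

- if $z_i>\underline z_i$, it raises $\underline D_i(s)$ to at least $b_i+z_i$ for all $s\le\Gamma(z_i)$;
- if $z_i<\overline z_i$, it lowers $\overline D_i(s)$ to at most $b_i+z_i$ for all $s>\Gamma(z_i)$.

The operator also keeps a continuous non-increasing forecast $\hat D_i:[0,1]\to[0,1]$, constructed from past readings in Appendix B.

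**Tariffs.** Let $k_0$ be the largest power of $1/2$ not exceeding $(2N)^{-16}$. In interval $t$, put $\underline\kappa=k_0/t^2$ and $\eta=\underline\kappa^2/300$. A *plan* is a triple
$$\mathbf x\in[-1,1]^N,\qquad \kappa\in[\underline\kappa,8k_0],\qquad p\in[N\kappa,1-N\kappa].$$
Its tariff is
$$P(z)=\int_0^z\Gamma(v)\,dv,\qquad \Gamma(z)=p+\kappa\sum_{j=1}^N\Big[\frac{z-x_j}{\eta}\Big]_{-1}^{1}.\tag{1}$$
Write $q_i=\Gamma(x_i)$ and $y_i=b_i+x_i$. The function $\Gamma$ is continuous and non-decreasing, with values in $[p-N\kappa,p+N\kappa]\subseteq[0,1]$. Moreover,
$$\Gamma(x_i+\eta)\ge q_i+\kappa,\qquad \Gamma(x_i-\eta)\le q_i-\kappa,\qquad |q_i-p|\le(N-1)\kappa.\tag{2}$$

**Alarms.** A *checkpoint* is a pair $(k,s)$ with $k\in\{k_0,k_0/2,k_0/4,\dots\}$ and $s\in k\mathbb Z\cap[0,1]$. It is *near* member $i$ if
$$4k\le\kappa\le12k,\qquad k\le|s-q_i|\le3k.\tag{3}$$
For this member and checkpoint, define
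$$\rho^+=\overline D_i(s)-\underline D_i(s-\sqrt k),\qquad \rho^-=\overline D_i(s+\sqrt k)-\underline D_i(s),\qquad \tau^\pm=k^{3/4}|\rho^\pm|+k^2 .$$
Here the superscripts label the two sides, and $\rho^\pm$ may be negative. A near checkpoint raises an *upper alarm* if
$$s>q_i,\qquad \overline z_i-x_i\ge2\eta,\qquad \overline D_i(s)-y_i\ge\tau^+,\tag{4}$$
and a *lower alarm* if
$$s<q_i,\qquad x_i-\underline z_i\ge2\eta,\qquad y_i-\underline D_i(s)\ge\tau^-.\tag{5}$$
An alarm is *strict* if all its inequalities, including (3), are strict.

**Bid-Free D-NEM.** *In each interval, post the tariff (1) of any plan satisfying the following conditions.*

- **(a)** $x_i=[\hat D_i(q_i)-b_i]_{\underline z_i}^{\overline z_i}$ *for every $i$.*
- **(b)** $p=1-N\kappa$ *if $x_{\mathcal N}>0$, and $p=N\kappa$ if $x_{\mathcal N}<0$.*
- **(c)** *If $\kappa>\underline\kappa$, there is an alarm. If $\kappa<8k_0$, there is no strict alarm.*

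### B. Properties and Structure

1. *Relation to D-NEM.* With $\kappa=0$ and $\hat D_i=D_i$, conditions (a) and (b) give the two-threshold price of [1].
2. *Steps.* Under a linear price, forecast errors become unplanned trade with the grid. A step in $\Gamma$ holds a member near $x_i$, while its position on the step reveals its marginal utility.
3. *Local distortion.* Steps misallocate only those units of energy whose marginal utility is within $N\kappa$ of $p$. Condition (c) limits how often this happens near any fixed price.
4. *Information.* The mechanism uses no reports and needs neither $L$ nor the horizon.

### C. Member Problem and Optimal Decisions

**Lemma 1 (Plans and responses).** A plan satisfying (a)–(c) always exists. Every optimal response $z_i$ maximizes $u_i(b_i+z)-\Gamma(z_i)z$ over the feasible $z$. The bands always satisfy $\underline D_i\le D_i\le\overline D_i$.

**Theorem 1 (Individual rationality).** Under Bid-Free D-NEM, every member obtains at least its benchmark surplus in every interval.

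*Proofs:* See Appendix A.

## IV. Social Optimality and Cost-Causation

All results in this section concern the model of Section II. The first replaces Theorem 2 of [1] when no demand information is available.

**Theorem 2 (Decentralized welfare optimality without bids).** For all fixed concave utilities and all sequences of generation and envelopes, Bid-Free D-NEM satisfies
$$\mathcal L_\infty\le CNH .$$
In particular, $\mathcal L_\infty\le CN\ln(2N)$, with no assumption on $L$.

**Theorem 3 (Cost causation and budget).** Bid-Free D-NEM satisfies Axioms 1, 3, 4 and 5 in every interval, and its deficits satisfy $\sum_t(-\Pi_t)^+\le CNH$.

Suppose that each member also receives the equal rebate $\Pi(\mathbf x)^+/N$, computed from (1) and announced with the tariff. Then responses are unchanged, and the resulting profits and surpluses satisfy
$$\sum_{t=1}^\infty|\Pi_t|\le CNH,\qquad \sum_{t=1}^\infty\Big|W_t^\dagger-\sum_iS_{it}\Big|\le CNH .$$
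With the rebate, Axioms 1 and 3 hold for the whole bill, and Axioms 4 and 5 hold for its volumetric part.

The restriction to the volumetric part is the convention of [4], whose rebates may differ between members.

For the next two results, tariffs are real-valued and lower semicontinuous, and an indifferent member chooses its smallest optimal reading.

**Theorem 4 (Optimality).**

- **(i)** There is an absolute $N_0$ with the following property. Let $T\ge N\ge N_0$ and $L\in[4,\infty]$. For every deterministic uniform policy there is an instance with $L$-Lipschitz demands on which $\mathcal L_T\ge cNH$.
- **(ii)** For every deterministic policy that posts a common linear price, every $N$ and every $T\ge4$, there is an instance with $L=4$ on which $\mathcal L_T\ge cN\sqrt{\ln T}$.

Part (i) allows nonconvex and discontinuous tariffs and imposes no budget or participation constraint. The minimax lifetime loss of deterministic uniform policies is therefore $\Theta(NH)$ for all $L\in[4,\infty]$. Part (ii) explains why we depart from the linear form of D-NEM.

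**Proposition 1 (Some deficit is necessary).** If a deterministic uniform policy is individually rational and has $\Pi_t\ge0$ in every interval of every instance, then $\mathcal L_T\ge\lfloor N/2\rfloor T/16$ on some instance with $L=1$.

*Proofs:* See Appendices B–F.

## V. Conclusion

With fixed utilities and rates, a common tariff can replace the demand reports of [1] at a lifetime cost of order $\log N$ per member. In the worst case, no deterministic uniform policy does better. Finitely many known regimes, such as time-of-use periods, can be handled by one copy of the mechanism per regime.

The result concerns information, and we have not optimized the constants. The plan comes from a fixed-point theorem, and we give no efficient algorithm for it. Noisy meters, forward-looking members and lower bounds for randomized policies are not treated.

## Appendix: Proofs and Additional Theoretical Results

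### A. Proofs of Lemma 1 and Theorem 1

Only finitely many checkpoints have $k\ge\underline\kappa/12$. For each of these, each member and each side, take the smallest slack among the inequalities defining an alarm, writing the conditions on $s$ as $k\le\pm(s-q_i)\le3k$. Let $a(\mathbf x,\kappa,p)$ be the largest of these numbers. Then $a$ is continuous, $a\ge0$ exactly when there is an alarm, and $a>0$ exactly when there is a strict alarm.

The map
$$x_i'=[\hat D_i(q_i)-b_i]_{\underline z_i}^{\overline z_i},\qquad \kappa'=[\kappa+a]_{\underline\kappa}^{8k_0},\qquad p'=[p+x_{\mathcal N}]_{N\kappa'}^{1-N\kappa'}$$
sends the compact convex set of plans continuously to itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (a)–(c).

Drop the index $i$, and let $z$ be optimal and $z'$ feasible. Compare $z$ with $z+\theta(z'-z)$, use concavity, and let $\theta\downarrow0$. This gives $u(b+z')-u(b+z)\le\Gamma(z)(z'-z)$, which is the second claim.

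If $s\le\Gamma(z)$ and $D(s)<b+z$, then $u(y)-\Gamma(z)y$ strictly decreases on $[D(s),b+z]$, which forces $z=\underline z$. If $s>\Gamma(z)$ and $D(s)>b+z$, it strictly increases on $[b+z,D(s)]$, which forces $z=\overline z$. Both updates are therefore valid.

Finally, $0\le\Gamma\le1$ and $P(0)=0$ give $P(z)\le z^+$ for all $z$. A member can repeat its benchmark decision at no greater cost, which proves Theorem 1. ∎

### B. The Forecast

Fix a member. For a band $B=(\underline D,\overline D)$, write $w=\overline D-\underline D$.

Let $\mathcal G=k_0\mathbb Z\cap[0,1]$. For each $\delta\in\{1,\frac12,\frac14,\dots\}$, define a random function $g_\delta$ on $\mathcal G$ as follows. Choose its values at $0$ and $1$ independently and uniformly from $\delta\mathbb Z\cap[0,1]$. Then, starting with $[0,1]$, process dyadic intervals longer than $k_0$:

- With probability $1/2$, interpolate linearly on the interval and stop.
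- Otherwise, round the average of the endpoint values down to $\delta\mathbb Z$ and add $\delta\xi$, where $\Pr(\xi=j)\propto(1+|j|)^{-2}$ for $j\in\mathbb Z$. Assign this value to the midpoint and process both halves.

All choices are independent. Put
$$\operatorname{dist}(g,B)=\max_{s\in\mathcal G}\max\{\underline D(s)-g(s),\,g(s)-\overline D(s),\,0\},$$
$$\Omega_\delta(B)=\mathbb E\,\big[3-\operatorname{dist}(g_\delta,B)/\delta\big]_0^1,\qquad \Psi(B)=\sum_\delta\delta\ln\Omega_\delta(B).$$

**Lemma 2.** The series $\Psi$ converges uniformly over all bands. If $B$ contains the member's demand curve, then $-CH\le\Psi(B)\le0$.

*Proof.* The upper bound holds because $\Omega_\delta\le1$. Let $f$ be any non-increasing function in $B$. For a dyadic interval $I$ with $|I|\ge k_0$, let $m_I$ be the decrease of $f$ across $I$. Let $\beta_I\le m_I$ be the largest distance on $I\cap\mathcal G$ between $f$ and its chord.

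Consider the outcome of $g_\delta$ that splits a visited interval exactly when $\beta_I>\delta$, and whose assigned values are those of $f$ rounded down to $\delta\mathbb Z$. It lies within $2\delta$ of $f$, and each split has $|\xi|\le\beta_I/\delta+2$. Bounding its probability gives
$$-\ln\Omega_\delta(B)\le C\ln(2/\delta)+C\sum_{I:\,\beta_I>\delta}\ln(2\beta_I/\delta).$$
The right side is $O(k_0^{-1}\ln(2/\delta))$, which proves uniform convergence. Multiplying by $\delta$ and summing gives
$$-\Psi(B)\le C\Big(1+\sum_I\beta_I\Big).\tag{6}$$

Now take $f=D$. For $|I|>k_0$, write the decreases across the halves of $I$ as $m_I(1\pm\theta_I)/2$. Let $n=\log_2(1/k_0)$ and $E_j=\sum_{|I|=2^{-j}}m_I\ln(m_I/|I|)$. Since
$$\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\ge\tfrac{\theta^2}2,$$
we have $E_{j+1}-E_j\ge\frac12\sum_{|I|=2^{-j}}m_I\theta_I^2$. Also $E_0\ge-\frac12$ and $E_n\le\ln\min\{L,1/k_0\}$. Hence
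$$\sum_Im_I\theta_I^2\le C\ln(2\min\{N,L\}).\tag{7}$$

Put $\nu_I=\beta_I^2/m_I$, with $\nu_I=0$ if $m_I=0$. If $|\theta_I|>1/4$, then $\nu_I\le16m_I\theta_I^2$. Otherwise each half $I'$ has $m_{I'}\le\frac58m_I$. Using $\beta_I\le|\theta_I|m_I/2+\max_{I'}\beta_{I'}$ and $(v+v')^2\le6v^2+\frac65v'^2$, we obtain in both cases
$$\nu_I\le16m_I\theta_I^2+\tfrac34\sum_{I'}\nu_{I'} .$$
As $\nu_I=0$ when $|I|=k_0$, summing gives $\sum_I\nu_I\le64\sum_Im_I\theta_I^2$. Finally, $\sum_Im_I\le n+1=O(\ln 2N)$. By the Cauchy–Schwarz inequality and (7), $\sum_I\beta_I\le CH$, and (6) completes the proof. ∎

**Construction.** Give each checkpoint a weight $\alpha_{k,s}$, initially $k^2$, and define
$$\Phi(B)=\Psi(B)+\sum_{(k,s)}\alpha_{k,s}\ln\big(1+w(s)/k^2\big).$$
No term of $\Phi$ increases when the band shrinks. Initially $\Phi\le C$. Only finitely many weights change in each interval, so the second series also converges uniformly.

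Let $s\in[0,1]$ be dyadic and $y\in[\underline D(s),\overline D(s)]$. Obtain $B^+(s,y)$ by raising $\underline D$ to at least $y$ at prices $\le s$. Obtain $B^-(s,y)$ by lowering $\overline D$ to at most $y$ at prices $\ge s$. The difference $\Phi(B^+(s,y))-\Phi(B^-(s,y))$ is continuous and strictly decreasing in $y$. It is nonnegative at the left endpoint and nonpositive at the right. Let $\hat D(s)$ be its unique zero.

These values are non-increasing in $s$. Indeed, if $s<s'$ and $y=\hat D(s)<y'=\hat D(s')$, then
$$\Phi(B^+(s',y'))<\Phi(B^+(s,y))=\Phi(B^-(s,y))\le\Phi(B^-(s',y')),$$
which contradicts the definition of $y'$. The forecast interpolates these values linearly on the finest checkpoint grid with $k\ge\underline\kappa/12$. That grid contains $\mathcal G$ and every near checkpoint.

Primes on bands and their bounds denote values after the update. A checkpoint is *hit* if it is near the member, $w(s)\ge k^2$, and either $\underline D'(s)\ge\hat D(s)$ or $\overline D'(s)\le\hat D(s)$. After each hit, multiply its weight by
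$$1+\frac1{96\ln(1+k^{-2})}.$$
The *miss* at $s$ is the distance from $\hat D(s)$ to $[\underline D'(s),\overline D'(s)]$.

**Lemma 3 (Forecast quality).** For each member, checkpoint $(k,s)$ is hit $O(\ln^2(1/k))$ times in total. The sum over all intervals of the largest miss on $\mathcal G$ is $O(H)$.

*Proof.* Let $A=\Phi(B)-\Phi(B')\ge0$, computed before the weights change. Suppose that $\underline D'(s)=y+e$, where $y=\hat D(s)$ and $e\ge0$. The case $\overline D'(s)=y-e$ is symmetric. We have $B'\subseteq B^+(s,y+e)\subseteq B^+(s,y)$, so
$$\Phi(B')\le\min\{\Phi(B^+(s,y+e)),\ \Phi(B^-(s,y))\}.\tag{8}$$

One of the two bands in (8) has width at most $w(s)/2$ at $s$. If $w(s)\ge k^2$, this gives
$$A\ge\alpha_{k,s}\ln\tfrac43\ge\alpha_{k,s}/4.\tag{9}$$

If $s\in\mathcal G$ and $e>0$, choose $\delta$ with $e/12<\delta\le e/6$. No function is at distance less than $3\delta$ from both bands in (8). One of them therefore has $\Omega_\delta$ at most $\Omega_\delta(B)/2$, and
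$$A\ge\delta\ln2\ge e/18.\tag{10}$$

By (3), at most 12 checkpoints are near the member. By (9), each weight increase adds at most $\alpha_{k,s}/96\le A/24$ to $\Phi$. The net decrease of $\Phi$ in the interval is thus at least $A/2$, and Lemma 2 gives $\sum_tA_t\le CH$. With (10), this proves the second claim.

At its $j$th hit, a checkpoint has weight
$$k^2\Big(1+\frac1{96\ln(1+k^{-2})}\Big)^{j-1}\le4A\le CH\le C\ln(1/k).$$
Hence $j=O(\ln^2(1/k))$. ∎

### C. Step Heights and Deviations from the Plan

**Lemma 4 (Steps near a fixed price).** For every real $r$,
$$\sum_t\kappa_t\,\mathbf 1\{|p_t-r|\le N\kappa_t\}\le C/N .$$

*Proof.* Fix a member and a checkpoint, and consider an interval in which they raise an upper alarm. Since $x<\overline z$, condition (a) gives $y\ge\hat D(q)\ge\hat D(s)\ge\underline D(s)$. By (4), $w(s)\ge\tau^+\ge k^2$. By (3), $\eta\le k^2/2$. There are two cases.

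- If $\Gamma(z)\ge s$, then $z>x\ge\underline z$. The update gives $\underline D'(s)\ge y\ge\hat D(s)$, so the checkpoint is hit.
- If $\Gamma(z)<s$, then $s<q+\kappa$ and (2) give $z<x+\eta<\overline z$. The update gives $\overline D'(s)\le y+\eta\le\overline D(s)-\tau^+/2$. Thus $\rho^+$ decreases by at least $\frac12(k^{3/4}|\rho^+|+k^2)$.

The number $\rho^+$ lies in $[-1,1]$ and never increases. For each sign of $\rho^+$, the second case occurs $O(k^{-3/4})$ times while $|\rho^+|$ is in a given dyadic range. It occurs $O(1)$ times while $|\rho^+|\le k^2$. Together with Lemma 3, this bounds the number of upper alarms by $O(k^{-3/4}\ln(1/k))$.

The same count holds for lower alarms. There $\Gamma(z)<s$ gives a hit, while $\Gamma(z)\ge s$ gives $z>x-\eta>\underline z$ and decreases $\rho^-$ by at least $\tau^-/2$.

Intervals with $\kappa=\underline\kappa$ contribute at most $2k_0$ to the sum. By (c), every other contributing interval has an alarm. By (2) and (3), this alarm satisfies $\kappa\le12k$ and $|s-r|\le2N\kappa\le24Nk$. For each $k$ there are $O(N^2)$ choices of member, side and such an $s$. The sum is therefore at most
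$$2k_0+CN^2\sum_kk^{1/4}\ln(1/k)\le CN^2k_0^{1/4}\ln(1/k_0)\le C/N.\qquad∎$$

**Lemma 5 (Total deviation).** For every member, $\sum_t|z_t-x_t|\le CH$.

*Proof.* Deviations of size at most $2\eta_t$ sum to $O(1)$. We treat the intervals with $e=z-x>2\eta$. Downward deviations are handled in the same way, using (5) and $\rho^-$.

Choose a checkpoint with $4k<\kappa\le8k$ and $q+k<s<q+3k$. It exists by (2), and it satisfies (3) strictly. By (2), $\Gamma(z)\ge q+\kappa>s$. Since $\underline z\le x<z\le\overline z$, condition (a) and the update give
$$\underline D(s)\le\hat D(s)\le y,\qquad y+e\le\underline D'(s)\le\overline D(s).\tag{11}$$

If $\kappa=8k_0$, then $s\in\mathcal G$ and the miss at $s$ is at least $e$. These deviations sum to $O(H)$ by Lemma 3.

Otherwise there is no strict alarm. Since $\overline z-x>2\eta$, this forces
$$e\le\overline D(s)-y\le\tau^+ .\tag{12}$$
We distinguish three cases.

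*Case 1: $w(s)<k^2$.* By (11), $w(s)$ decreases by at least $e$. Each checkpoint contributes at most $k^2$ in total, and there are at most $2/k$ checkpoints of scale $k$. The sum over scales is $O(1)$.

*Case 2: $w(s)\ge k^2$ and $\rho^+\le2k$.* The checkpoint is hit. Put $\mu_s=D(s-\sqrt k)-D(s)$. Since the band contains $D$, we have $\rho^+\ge-\mu_s$, so (12) gives
$$e\le k^{3/4}\mu_s+3k^{7/4}.$$
Telescoping gives $\sum_s\mu_s\le\lceil k^{-1/2}\rceil$ over the checkpoints of scale $k$. By Lemma 3, this scale contributes $O(k^{1/4}\ln^2(1/k))$. The sum over scales is $O(1)$.

*Case 3: $w(s)\ge k^2$ and $\rho^+>2k$.* Here $\tau^+\le2k^{3/4}\rho^+\le\sqrt k\,\rho^+/2$. By (12),
$$y\ge\overline D(s)-\rho^+/2=\underline D(s-\sqrt k)+\rho^+/2 .$$
The update therefore raises $\underline D$ by at least $\rho^+/2$ throughout $[s-\sqrt k,s]$. The area of the band falls by at least $\sqrt k\,\rho^+/2\ge e$. The initial area is 3, so these deviations sum to at most 3. ∎

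### D. Proofs of Theorems 2 and 3

In a given interval, put $r=1$ if $x_{\mathcal N}>0$, $r=0$ if $x_{\mathcal N}<0$, and $r=p$ otherwise. By (b), $|r-p|\le N\kappa$. The function $v\mapsto v^+-rv$ is nonnegative and 1-Lipschitz, and it vanishes at $x_{\mathcal N}$.

Let $z_i^*$ maximize $u_i(b_i+z)-rz$ over the feasible $z$. Then $W^\dagger\le\sum_i[u_i(b_i+z_i^*)-rz_i^*]$, so
$$W^\dagger-W\le\sum_i\int_{b_i+z_i}^{b_i+z_i^*}\big(u_i'(y)-r\big)\,dy+\sum_i|z_i-x_i| .$$
By Lemma 1 and concavity, $u_i'$ lies between $r$ and $\Gamma(z_i)$ almost everywhere on the range of integration. Both numbers lie in $[p-N\kappa,p+N\kappa]$. The $i$th integral is thus at most
$$2N\kappa\int_{Y_i}\mathbf 1\{|p-u_i'(y)|\le N\kappa\}\,dy .$$
Sum over $t$, exchange sum and integral, and apply Lemma 4 at the fixed price $u_i'(y)$. The result is $O(1)$ for each member. Lemma 5 bounds the remaining terms by $CNH$, which proves Theorem 2.

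The bill $\pi^-z+P(z)$ is common to all members, vanishes at zero and is strictly increasing. This gives Axioms 3–5, and Theorem 1 gives Axiom 1.

By convexity, $P(v)\ge\Gamma(0)v$. Hence
$$\Pi(\mathbf x)\ge(\Gamma(0)-r)\,x_{\mathcal N}\ge-2N^2\kappa\,\mathbf 1\{x_{\mathcal N}\ne0\}.$$
Lemma 4 at the prices $0$ and $1$ now gives $\sum_t(-\Pi_t(\mathbf x_t))^+\le CN$. Since $0\le\Gamma\le1$, we also have $|\Pi(\mathbf z)-\Pi(\mathbf x)|\le\sum_i|z_i-x_i|$. The deficit bound follows from Lemma 5.

The rebate is a nonnegative constant common to all members, so it preserves the responses and Axioms 1 and 3. The profit becomes $\Pi(\mathbf z)-\Pi(\mathbf x)^+$, whose magnitude is at most $(-\Pi(\mathbf x))^++\sum_i|z_i-x_i|$. These terms sum to $O(NH)$. The surplus bound follows from Theorem 2, because welfare is total surplus plus profit. ∎

### E. Proof of Theorem 4

We construct the utilities while simulating the policy, and then check that the final, fixed utilities reproduce the simulation.

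**Parameters.** For (i), we may assume $4\le L\le N$. Let $h$ be the largest integer such that $J=2^{4h+17}$ satisfies $J^5\le N$. For large $N$, we have $h\ge1$ and $h=\Theta(\ln N)$. Put
$$\epsilon=\tfrac15\min\{1,\sqrt{(\ln L)/h}\},\qquad n=\lfloor N/(4J^4)\rfloor .$$
Form $J^4$ *test groups* of $n$ members each, which together contain at least $N/8$ members. Form $2J+1$ *background groups* of $nJ^3$ members each, indexed by $j=-J,\dots,J$. Members not involved in an interval have $b=1/2$ and both envelopes equal to zero.

Everyone starts with $u(y)=y-y^2/2$ on $[0,1]$. Only the test groups' utilities will change, identically within each group and only on $[3/8,5/8]$.

**Cells and bumps.** For each test group, $[3/8,5/8]$ is partitioned into *cells* on which the curvature $\gamma=-u''$ is constant. Initially there is one cell.

The *bump* on a cell $[a,a+4\lambda]$ is the $C^1$ function $v$ that vanishes outside the cell, with $v''=-\epsilon\gamma$ on its outer quarters and $v''=\epsilon\gamma$ on its middle half. It satisfies $v\le0$, and both $v$ and $v'$ vanish at the endpoints.

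Make $h$ passes for each group. A pass tests every cell present at its start that has length at least $4^{-h}/16$ and curvature at least $2/L$. A test takes one interval, may add the bump, and splits the cell into at most four cells. There are at most $J^44^h\le N\le T$ tests.

Curvatures remain at least $\max\{1/L,2^{-h}\}$, so demands are $L$-Lipschitz. Marginal utilities on $[3/8,5/8]$ remain in $[3/8,5/8]$.

**One test.** Give the test group generation $b=a+\lambda$, and put $p=u'(b)$ and $\zeta=\lambda/J$. Give background group $j$ generation $1-p-j\zeta$. All these members have envelopes $[-\lambda,\lambda]$. Note that $2^{-2h-6}\le\lambda\le1/16$.

Every marginal utility available to these members lies in $[1/4,3/4]$. Moving readings toward zero until the community is balanced therefore shows that
$$W^\dagger-W\ge|z_{\mathcal N}|/4.\tag{13}$$

Let $P$ be the posted tariff and $Q(z)=P(z)-pz$. The response $z_j$ of background group $j$ minimizes $\frac12(z-j\zeta)^2+Q(z)$.

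*Case 1: $|z_j-j\zeta|>\zeta$ for some $j$.* Add no bump. The readings $j\zeta$ for the background groups and $0$ for the test group sum to zero, and each is optimal at the linear price $p$. Since $z_{\mathcal N}^+\ge pz_{\mathcal N}$, the loss is at least $nJ^3\zeta^2/2\ge n\lambda/2$.

*Case 2: $|z_j-j\zeta|\le\zeta$ for all $j$.* Optimality of the responses gives $|Q(z_j)-Q(z_{j+1})|\le2\zeta^2$. Every $z\in[-\lambda,\lambda]$ is within $\zeta/2$ of some $j\zeta$, and then $Q(z_j)\le Q(z)+\zeta^2/8$. Therefore, for all $j$ and all such $z$,
$$Q(z_j)\le Q(z)+4J\zeta^2+\zeta^2/8\le Q(z)+\zeta.\tag{14}$$

Consider the test utility with or without the bump. Let $z^*$ maximize $F(z)=u(b+z)-pz$. Then $z^*=0$ without the bump, and $z^*=-\epsilon\lambda/(1+\epsilon)$ with it.

Some $z_j$ is within $3\zeta/2$ of $z^*$, and $F$ is $\frac14$-Lipschitz. By (14), the group's response $z$ satisfies $F(z^*)-F(z)\le2\zeta$. Strong concavity gives
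$$(z-z^*)^2\le2^{h+2}\zeta\le(\epsilon\lambda/4)^2,$$
where the last step uses $\epsilon^2\ge1/(25h)$ and the value of $J$.

The two possible responses thus differ by at least $(\frac56-\frac12)\epsilon\lambda=\epsilon\lambda/3$. All other readings are the same under both choices. One choice therefore has $|z_{\mathcal N}|\ge n\epsilon\lambda/6$, and we make that choice.

In both cases the loss is at least $n\epsilon\lambda/24$, by (13) in the second. Finish the test by splitting the cell at $a+\lambda$, at $a+3\lambda$, and at the group's chosen consumption.

**Consistency.** Later bumps are nonpositive and vanish at all existing cell endpoints. Every earlier response therefore remains the smallest optimal response. The value $u'(b)=p$ used in Case 1 is preserved, and (13) holds for the final utilities. The deterministic policy thus reproduces the same history, with the same loss bounds, on the final instance.

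**Total loss.** Let $\mathcal E=\int_{3/8}^{5/8}(\gamma-1-\ln\gamma)\,dy$, which is initially zero and has a nonnegative integrand. A bump on a cell of length $\ell$ increases $\mathcal E$ by $-\frac\ell2\ln(1-\epsilon^2)\le\frac23\ell\epsilon^2$. Hence
$$\mathcal E\le h\epsilon^2/6\le(\ln L)/150 .$$
For $L\ge4$ and $\gamma<2/L$, the integrand is at least $(\ln L)/8$. Cells with such curvature therefore have total length below $1/16$. There are at most $4^h$ cells, so those too short to be tested have total length at most $1/16$.

Every pass thus tests cells of total length at least $1/8$, that is, $\sum\lambda\ge1/32$. Summing over passes and groups gives
$$\mathcal L_T\ge cNh\epsilon\ge c'NH,$$
which proves (i).

**Linear prices.** For (ii), take $L=4$ and $h=\lfloor\log_4T\rfloor$, with one test group of all $N$ members and no background groups. Let $p'$ be the posted price.

If the response without the bump has $|z|\ge\epsilon\lambda/4$, add no bump. Otherwise $p'>p-\epsilon\gamma\lambda/4$, and adding the bump gives
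$$z\le-\frac{3\epsilon\lambda}{4(1+\epsilon)}\le-\frac{\epsilon\lambda}2 .$$
By (13), each test loses at least $N\epsilon\lambda/16$. The consistency and counting arguments above give $\mathcal L_T\ge cNh\epsilon\ge c'N\sqrt{\ln T}$. ∎

### F. Proof of Proposition 1

Consider two types, with $u(y)=(1\pm\frac14)y-y^2/2$ on $[0,3/4]$. In every interval let $b=1/2$ and let the envelopes be $[-\frac14,\frac14]$. For both types, $z=0$ is the unique benchmark decision. Take a community with at least $\lfloor N/2\rfloor$ members of each type.

Suppose that some reading $z\ne0$ first occurs in interval $t$. A community consisting entirely of that member's type has the same history before $t$, so all its members choose $z$ in interval $t$. Individual rationality gives
$$u(b+z)-P(z)\ge u(b)>u(b+z)-z^+ .$$
In that community $\Pi_t=N(P(z)-z^+)<0$, a contradiction.

All readings in the mixed community are therefore zero. Each pair of opposite types could gain $1/16$ per interval by exchanging $1/4$ unit of energy, which proves the bound. ∎
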